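# How Early Can a Gaussian Process Stop? Exact Subset-Size Exponents for the Matérn Marginal Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Cholesky Gaussian processes estimate the log-marginal likelihood of $N$ observations from the first $M$ of them. We determine how small $M$ can be for any such method, in the worst case over i.i.d. data with inputs in a fixed cube of $\mathbb R^d$ and outputs in $[-1,1]$. Fix a Matérn-$\nu$ kernel and a noise variance $\sigma^2$, and ask for additive error $\varepsilon N$ with probability $3/4$, where $\eta=4\sigma^2\varepsilon<1$ is fixed. If $2\nu+d<3$, the answer is $N^{d/(2\nu+d)}$ up to a logarithmic factor. If $2\nu+d>3$, and also for the squared exponential kernel, a constant fraction of the data must be read. On the boundary $2\nu+d=3$, the exponent of $N$ varies continuously with the accuracy and equals $\max\{d/3,\ 1-4\nu\eta/(1+\eta)^2\}$. One Cholesky decomposition with a shortened length scale attains the upper bounds.

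## 1 INTRODUCTION

Evaluating the log-marginal likelihood, or evidence, of a Gaussian process (GP) takes $O(N^3)$ operations and requires reading all $N$ observations. Bartels et al. (2023a) proposed to avoid both costs by interrupting the Cholesky decomposition after $M$ observations and extrapolating. Their method, ACGP, comes with bounds that hold in expectation. They leave a guarantee in probability to future work, and they do not bound the size $M$ at which the method stops.

We ask for the best possible guarantee of this kind. This raises three questions: 1) for which kernels $o(N)$ observations suffice, 2) how many are then needed, and 3) what should be computed from them. We answer them for Matérn kernels, in the worst case over i.i.d. data with inputs in a cube and outputs in $[-1,1]$. For error $\varepsilon N$ and fixed $\eta=4\sigma^2\varepsilon\in(0,1)$, the answers are as follows.

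| Regime | Examples | Observations needed |
|---|---|---|
| $2\nu+d<3$ | Ornstein–Uhlenbeck (OU) on the line | $N^{d/(2\nu+d)}$, up to a factor $O(\log N)$ |
| $2\nu+d=3$ | OU in the plane, Matérn-1 on the line | $N^{\max\{d/3,\ 1-4\nu\eta/(1+\eta)^2\}+o(1)}$ |
| $2\nu+d>3$ | OU for $d\ge3$, Matérn-$\frac32$; also the squared exponential | $\Theta(N)$ |

Smoothness therefore helps only up to a point. On the line, the exponent decreases to $1/3$ as $\nu$ increases to $1$, and it equals $1$ for every $\nu>1$. At $\nu=1$ it takes every intermediate value as the accuracy varies. All experiments of Bartels et al. (2023a) use kernels from the last row, where no stopping rule saves more than a constant factor in the worst case.

The middle row takes most of the work. Its upper bound rests on a truncation inequality in the Sobolev space $H^{3/2}$, whose constant is matched exactly by our lower bound.

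## 2 BACKGROUND

We write $\boldsymbol y_{:M}$ for the first $M$ outputs and $P_M$ for the empirical distribution of the first $M$ observations.

### 2.1 Gaussian process regression

Consider a zero-mean GP with stationary kernel $k$ and Gaussian noise of variance $\sigma^2>0$. Let $\boldsymbol K_{\rm ff}$ be the kernel matrix and $\boldsymbol K=\boldsymbol K_{\rm ff}+\sigma^2\boldsymbol I$. Then

$$\log p(\boldsymbol y)=-\tfrac N2\log(2\pi\sigma^2)-\tfrac12\log\det(\boldsymbol K/\sigma^2)-\tfrac12\boldsymbol y^\top\boldsymbol K^{-1}\boldsymbol y. \tag{1}$$

We do not assume that the data come from this model.

### 2.2 Background on Matérn kernels

Let $s=\nu+d/2$. After rescaling the inputs, the Matérn-$\nu$ kernel is $k=\theta_0k_0$, where $\theta_0>0$ and $k_0$ is the reproducing kernel of $H^s(\mathbb R^d)$ with the norm $\|f\|=\|f\|_{(1)}$. Here

$$\|f\|_{(r)}^2=(2\pi)^{-d}\int(r^{-2}+|\xi|^2)^s|\hat f(\xi)|^2\,d\xi .$$

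The norm $\|\cdot\|_{(r)}$ has kernel $r^{2\nu}k_0(\cdot/r)$. For the squared exponential kernel, $\|\cdot\|$ denotes its reproducing kernel norm and $\theta_0=1$. With $\lambda=\sigma^2/(\theta_0N)$, the usual ridge identity reads

$$\boldsymbol y^\top\boldsymbol K^{-1}\boldsymbol y=\frac N{\sigma^2}V_\lambda(P_N),\qquad V_\lambda(P)=\min_f\ \mathbb E_P(y-f(x))^2+\lambda\|f\|^2. \tag{2}$$

For outputs in $[-1,1]$ we have $0\le V_\lambda\le1$.

### 2.3 Related work

Chalupka et al. (2013) found random subsets to be a strong baseline for GP regression. Bartels et al. (2023b) give a guarantee in probability for stopping the log-determinant early. The closest work, Bartels et al. (2023a), adds the quadratic term, with bounds in expectation under an assumption that prediction errors do not increase. The guarantees of Artemev et al. (2021) and Wenger et al. (2022) cover the whole evidence but read every observation. We know of no published minimax bounds on the subset size for the evidence.

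Fernandez et al. (2019) bound the number of kernel evaluations needed to output a ridge solution. Kong and Valiant (2018) estimate the best achievable linear risk from few samples, under conditions on the input distribution. Maciazek (2026) bounds the sensitivity of GP posteriors with bounded outputs, for the purpose of privacy.

We borrow several tools. Truncation is bounded on $H^s$ for $s<3/2$ and fails beyond that range (Bourdaud and Meyer, 1991; Oswald, 1992). For $1<s<3/2$ it can increase the norm (Musina and Nazarov, 2017). We need a constant close to one below the threshold, and the exact loss at the threshold. For this we use the extension of Caffarelli and Silvestre (2007), and an integration by parts in the spirit of Lions and Villani (1995).

Our Lemma 11 is a version of the moment-matching lower bound for support size (Valiant and Valiant, 2011; Wu and Yang, 2019). Two nearby clusters with opposite signs appear, for a different lower bound, in Kapralov et al. (2020).

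## 3 METHODOLOGY

This section gives the idea and the statements. Proofs are in the appendix. Throughout, the kernel, the noise variance and the cube $\mathcal X=[-\ell,\ell]^d$ are fixed, and all observations lie in $\mathcal X\times[-1,1]$.

### 3.1 Intuition on the threshold

The following picture is only a heuristic. Place outputs $+1$ and $-1$ on two parallel layers at distance $2h\approx N^{-1/2}$. Fitting them takes a slope of order $\sqrt N$.

If $s>3/2$, this slope persists over a constant distance, and the posterior mean reaches $\sqrt N$ away from the data. A bounded number of observations placed there changes the evidence by order $N$, and a small subset misses them. If $s<3/2$, the slope can be switched off near the layers at little cost.

If $s=3/2$, the prior slope averaged over width $e^{-t}$ behaves like a Brownian motion in $t$. Switching it off within distance $r=N^{-\tau/2}$, instead of distance one, multiplies its cost by

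$$\frac{\log(1/h)}{\log(r/h)}\approx\frac1{1-\tau}.$$

A subset of size $Nr^{2\nu}$ resolves the scales below $r$. The factor $1/(1-\tau)$ measures what remains uncertain.

### 3.2 Stopping strategy

Choose $r\le1$ and stop after $M=\lceil CNr^{2\nu}\rceil$ observations. Let $W_r(P)$ be the minimum in (2) with $\|f\|_{(r)}$ in place of $\|f\|$. We return

$$-\tfrac N2\log(2\pi\sigma^2)-\frac N{2\sigma^2}\Big(W_r(P_M)-\frac\Delta2\Big), \tag{3}$$

where $\Delta$ bounds the bias caused by shortening the length scale.

### 3.3 Bounds on the log-marginal likelihood

#### 3.3.1 Bounds on the log-determinant

On a fixed cube, $0\le\log\det(\boldsymbol K/\sigma^2)=o(N)$ uniformly over datasets (Lemma 7). At accuracy $\varepsilon N$, only the quadratic term matters.

#### 3.3.2 Bounds on the quadratic term

For $0<\tau<1$, define

$$\Delta_\tau=\frac{1-\sqrt{1-\tau}}{1+\sqrt{1-\tau}} .$$

**Theorem 1.** *Let $k$ be a Matérn kernel. Suppose that either*

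*(a) $s<3/2$, $\Delta>0$ and $r=\Lambda\lambda^{1/(2s)}$, for a sufficiently large constant $\Lambda$ depending on $\Delta$; or*

*(b) $s=3/2$, $0<\tau<2/3$, $\Delta>\Delta_\tau$ and $r=\lambda^{\tau/2}$.*

*Then, for all large $N$ and every dataset in $\mathcal X\times[-1,1]$,*

$$W_r(P_N)-\Delta\le V_\lambda(P_N)\le W_r(P_N).$$

### 3.4 Validity and optimality of the stopping strategy

Let $M_\varepsilon(N)$ be the smallest $M$ for which some function of the first $M$ observations, possibly randomized, lies within $\varepsilon N$ of $\log p(\boldsymbol y)$ with probability at least $3/4$. This must hold for i.i.d. data from every distribution on $\mathcal X\times[-1,1]$.

Put $\eta=4\sigma^2\varepsilon$. If $\eta>1$, the guess $V_\lambda=1/2$ shows that $M_\varepsilon(N)=0$ for large $N$.

**Theorem 2.** *Fix $\eta\in(0,1)$ and let $N\to\infty$. For the Matérn-$\nu$ kernel the following hold, with constants $c,C>0$ that depend on $k,\sigma^2,\mathcal X$ and $\varepsilon$.*

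*(a) If $2\nu+d<3$, then*
$$c\,N^{d/(2\nu+d)}/\log N\le M_\varepsilon(N)\le C\,N^{d/(2\nu+d)}.$$

*(b) If $2\nu+d=3$, then*
$$\frac{\log M_\varepsilon(N)}{\log N}\longrightarrow\max\Big\{\frac d3,\ 1-\frac{4\nu\eta}{(1+\eta)^2}\Big\}.$$

*(c) If $2\nu+d>3$, then $M_\varepsilon(N)\ge cN$. The same holds for the squared exponential kernel in every dimension.*

*Estimators of the form (3) attain the upper bounds in (a) and (b). They do so also for any fixed dataset read in uniformly random order.*

The lower bounds cover adaptive stopping. Suppose a rule is accurate with probability $0.9$ under every distribution. Under some distribution it must then read at least $M_\varepsilon(N)$ points with probability above $0.15$, since otherwise we could cut it off earlier.

They also cover relative error, which is the criterion of ACGP. By (1) and (2), $|\log p(\boldsymbol y)|\le CN$, so relative error $\varepsilon/C$ implies additive error $\varepsilon N$.

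### 3.5 Practical implementation

Let $\boldsymbol K_r$ be the $M\times M$ matrix with entries $k((x_i-x_j)/r)$. Then

$$\frac N{\sigma^2}W_r(P_M)=\boldsymbol y_{:M}^\top\Big(r^{2\nu}\boldsymbol K_r+\frac MN\sigma^2\boldsymbol I\Big)^{-1}\boldsymbol y_{:M}.$$

Computing (3) therefore takes one Cholesky decomposition of size $M$.

## 4 HARD EXAMPLES

Each lower bound uses two kinds of data that look alike on a subset but have different evidence.

**Signal that looks like noise.** Random signs attached to a small multiple of $N^{d/(2s)}$ locations can be fitted. Fresh random signs at diffuse locations cannot. With suitably chosen masses, the two are indistinguishable from $cN^{d/(2s)}/\log N$ observations.

**Rare observations.** To the two layers of Section 3.1 we add observations with output $0$, which we call pins. For $s>3/2$, a bounded number of pins moves $V_\lambda$ from nearly $0$ to nearly $1$. For $s=3/2$, about $N^\tau$ pins at distance $N^{-\tau/2}$ move it by $\Delta_\tau$. On the line, this gives the accuracy-dependent exponent.

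**Visible pins with an unknown effect.** In the plane, a subset may contain many pins and still not reveal their effect. If the pins occupy far fewer than $N^{\tau/2}$ locations, the fitted function can bend around them cheaply. If they are diffuse, it cannot. Hiding this difference raises the lower bound from $N^{1-\tau}$ to $N^{1-\tau/2}$, up to $N^{o(1)}$ factors.

## 5 CONCLUSIONS

For Matérn kernels, inputs in a cube and bounded outputs, the evidence can be estimated from a vanishing fraction of the data exactly when $2\nu+d\le3$. We have found the optimal exponent for every fixed $\eta\in(0,1)$.

These are worst-case results. The hard distributions depend on $N$, and we do not claim that they satisfy the monotonicity assumption of Bartels et al. (2023a). An adaptive method can still stop early on favorable data. A factor $\log N$ remains open in Theorem 2(a), as does the $N^{o(1)}$ factor in (b). We have not optimized the dependence of the constants on $\varepsilon$.

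## A NOTATION

Constants may depend on parameters already fixed in an argument, but never on $N$ or the data. In expressions such as $C\delta$, the constant does not depend on $\delta$. "With high probability" means with probability tending to one. We set

$$L=\tfrac12\log(1/\lambda),\qquad [f]_t^2=(2\pi)^{-d}\int|\xi|^{2t}|\hat f|^2 .$$

The function $\zeta$ is smooth and nondecreasing, with $\zeta=0$ on $(-\infty,1]$ and $\zeta=1$ on $[2,\infty)$.

If $s\le3/2$, then $d\le2$. For $d=2$ we integrate over lines, using the uniform probability on directions and Lebesgue measure on offsets. For $d=1$ there is just one line. Integrating along each line and then over lines gives the integral over $\mathbb R^d$. By Plancherel's theorem, the restrictions $u$ of $f$ to lines satisfy

$$\int_{\rm lines}[u]_t^2=c_{d,t}[f]_t^2,\qquad c_{d,t}>0. \tag{4}$$

## B MAIN THEOREM

*Proof of Theorem 2.* By (1), (2) and Lemma 7, error $\varepsilon N$ in the evidence corresponds to error $\eta/2$ in $V_\lambda(P_N)$, up to $o(1)$. The equation $\Delta_\tau=\eta$ has the solution $\tau_\eta=4\eta/(1+\eta)^2$.

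*Upper bounds.* In case (a), take $\Delta=\eta/2$. In case (b), take any $0<\tau<\min(\tau_\eta,2/3)$ and $\Delta\in(\Delta_\tau,\eta)$. Choose $r$ as in Theorem 1, and condition on the unordered dataset. For $M=\lceil CNr^{2\nu}\rceil$ with $C$ large, Lemma 8 and Markov's inequality give

$$|W_r(P_M)-W_r(P_N)|\le(\eta-\Delta)/4$$

with probability at least $3/4$. On this event, $W_r(P_M)-\Delta/2$ is within $(\eta+\Delta)/4<\eta/2$ of $V_\lambda(P_N)$. The size $M$ has order $N^{d/(2s)}$ in case (a) and $N^{1-\nu\tau}$ in case (b). Note that $1-2\nu/3=d/3$ when $s=3/2$.

*Lower bounds.* Say that *$M$ points cannot resolve the gap $\Delta$* if, for all large $N$, there are two priors on distributions and a number $v$ with these properties:

- the laws of the first $M$ observations are within total variation $0.2$;
- under the first prior, $V_\lambda(P_N)\le v$ with probability at least $0.9$;
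- under the second prior, $V_\lambda(P_N)\ge v+\Delta$ with probability at least $0.9$.

If $\Delta>\eta$, a successful estimator would identify each prior with probability at least $0.65$. That requires total variation at least $0.3$, so $M_\varepsilon(N)>M$. Now apply Proposition 6, letting $\tau\downarrow\tau_\eta$ in its part (b). ∎

## C PROOF FOR THE BOUNDS ON THE QUADRATIC TERM

Say that $g$ *improves on* $f$ if $|y-g(x)|\le|y-f(x)|$ for all $x\in\mathcal X$ and $|y|\le1$. It suffices that, on $\mathcal X$, the function $g$ lies between $0$ and $f$ and equals $f$ wherever $|f|\le2$.

**Proposition 3.** *Let $s<3/2$ and $R>1$. Every $f\in C_c^\infty(\mathbb R^d)$ is improved on by some $g\in C_c^\infty$ with $[g]_s^2\le R\|f\|^2$ and $\|g\|_{L^2}\le C_R$.*

**Proposition 4.** *Let $s=3/2$, $d\le2$, $0<\tau<2/3$, $R>1/(1-\tau)$ and $r=e^{-\tau L}$. As $L\to\infty$, every $f\in C_c^\infty(\mathbb R^d)$ with $\|f\|\le e^L$ is improved on by some $g\in C_c^\infty$ such that, uniformly in $f$,*

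$$[g]_{3/2}^2\le R\|f\|^2+o(e^{2L}),\qquad \|g\|_{L^2}^2=o(r^3e^{2L}).$$

*Proof of Theorem 1.* The right inequality holds because $\|f\|\le\|f\|_{(r)}$. For the left one, choose $R$ as in the relevant proposition and $R'>R$ with $(\sqrt{R'}-1)/(\sqrt{R'}+1)<\Delta$. This is possible in both cases.

The value $V_{R'\lambda}$ is an infimum over $f\in C_c^\infty$ with $\|f\|\le e^L$. Replace each such $f$ by its $g$, and use

$$(r^{-2}+|\xi|^2)^s\le(R'/R)|\xi|^{2s}+Cr^{-2s}.$$

This gives $W_r\le V_{R'\lambda}+C\Lambda^{-2s}$ in case (a), and $W_r\le V_{R'\lambda}+o(1)$ in case (b).

Diagonalizing the kernel matrix gives $V_\lambda(P_N)=\sum_jc_j\lambda/(\lambda+\mu_j)$, where $c_j,\mu_j\ge0$ do not depend on $\lambda$ and $\sum c_j\le1$. Hence

$$V_{R'\lambda}-V_\lambda\le\max_{t>0}\Big(\frac{R't}{1+R't}-\frac t{1+t}\Big)=\frac{\sqrt{R'}-1}{\sqrt{R'}+1}.\qquad∎$$

### C.1 An inequality in the half-plane

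Let $1<s\le3/2$, and set $a=3-2s$ and $\gamma=1/(2s-2)\ge1$. We use the following result of Caffarelli and Silvestre (2007). For $u\in C_c^\infty(\mathbb R)$, let $U(\cdot,h)$ be the convolution of $u$ with the probability density proportional to $(x^2+h^2)^{1/2-s}$. Then

$$U_{xx}+U_{hh}+aU_h/h=0\qquad(h>0).$$

Moreover, $U$ minimizes $\int h^a|\nabla U|^2$ among extensions of $u$, and the minimum is a fixed multiple of $[u]_{s-1}^2$. For $s=3/2$ this is the Poisson extension, and the multiple is one.

The function $v=U_x$ is the extension of $u'$. Define

$$p=U-\gamma hU_h,\quad q=hv,\quad \rho=\sqrt{p^2+q^2},\quad G=v^2/\rho,\quad D=|\nabla v|.$$

From the convolution formula, $\rho\le C\|u\|_\infty$ and $\rho\to0$ at infinity. As $h\to0$, we have $\rho\to|u|$ and $hD\to0$ uniformly. The equation for $U$ gives the Jacobian

$$\frac{\partial(p,q)}{\partial(x,h)}=v\begin{pmatrix}1&0\\0&1\end{pmatrix}+h\begin{pmatrix}-\gamma v_h&\gamma v_x\\ v_x&v_h\end{pmatrix}. \tag{5}$$

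Let $d\vartheta=(p\,dq-q\,dp)/\rho^2$, which is a closed form where $\rho>0$. Since $h|v|\le\rho$, equation (5) implies

$$|v\nabla\log\rho|\le G+\gamma D,\qquad |v\nabla\vartheta|\le G+\gamma D. \tag{6}$$

For a function $F(x,h,\rho)$, write $\dot F=\rho\,\partial_\rho F$, and let $F_x,F_h$ be derivatives at fixed $\rho$. All are evaluated at $\rho=\rho(x,h)$.

**Lemma 5.** *Let $F$ be smooth for $h>0$ and vanish for $\rho\le1/2$. Suppose that $F,\dot F,F_x$ and $hF_h$ are $O(h^a)$. Then, integrating over the half-plane,*

$$\int(\dot F+hF_h)G^2\le\int\Big[\big(2|F|D+|F_xv|\big)(G+\gamma D)+|\dot F|\big((\gamma-1)GD+\gamma D^2\big)+\gamma|hF_h|GD\Big].$$

*Proof.* The form $Fv^2d\vartheta$ has bounded support. On that support, $\vartheta_x\to0$ uniformly as $h\to0$. Stokes' theorem therefore gives

$$0=\int\big(2Fv\,dv+v^2F_x\,dx+v^2F_h\,dh+v^2\dot F\,d\log\rho\big)\wedge d\vartheta.$$

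The first two terms are bounded using (6). For the other two, (5) gives

$$v^2\,dh\wedge d\vartheta=hG\Big(G-\frac{\gamma qv_h+pv_x}\rho\Big)dx\wedge dh,$$

$$v^2\,d\log\rho\wedge d\vartheta=\Big(G^2-(\gamma-1)\frac q\rho Gv_h-\gamma\frac{q^2}{\rho^2}D^2\Big)dx\wedge dh.$$

Move the $G^2$ terms to one side and bound the rest in absolute value. ∎

### C.2 Proof of Proposition 3

Fix a small $\delta>0$. Let $\theta(\rho)=1-\zeta(\delta\log\rho)$ and $\Phi(u)=\int_0^u\theta(|t|)\,dt$. The map $\Phi$ is bounded and 1-Lipschitz, and $\Phi(f)$ improves on $f$. We claim that

$$\|\Phi(f)\|\le(1+C\delta)\|f\|. \tag{7}$$

Consider a quadratic form whose symbol is a Bernstein function of $|\xi|^2$. By the Lévy–Khintchine formula, it is a nonnegative combination of $\int f^2$, $\int|\nabla f|^2$ and the squared increments of $f$. It therefore does not increase under $\Phi$. This proves (7) for $s\le1$.

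For $s>1$, the same argument applies to the symbol

$$(1+|\xi|^2)^s-|\xi|^{2s}=s\int_0^1(t+|\xi|^2)^{s-1}dt.$$

By (4), it remains to prove $[\Phi(u)]_s\le(1+C\delta)[u]_s$ on a line.

Apply Lemma 5 with $F=h^a\zeta(2\rho)$. Here $hF_h=aF$ with $a>0$, and $\dot F\ge0$. The right side is at most $C\int(F+\dot F)(GD+D^2)$, so Young's inequality gives

$$\int_{\rho\ge1}h^aG^2\le C\int h^aD^2.$$

The function $\theta(\rho)v$ extends $\Phi(u)'$. By (6), its gradient is at most $D+C\delta(G+\gamma D)\mathbf 1_{\rho\ge1}$. The minimizing property of the extension now proves (7).

Finally, let $0\le\omega\le1$ be a smooth cutoff equal to one near the origin. Multiplication by $\omega(\cdot/T)$ has norm at most $1$ on $L^2$ and at most $1+C/T$ on $H^2$. By interpolation, its norm on $H^s$ is at most $1+C/T$. Take $g=\omega(\cdot/T)\Phi(f)$, with $\delta$ small and $T$ large. ∎

### C.3 Proof of Proposition 4

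Now $a=0$ and $\gamma=1$. Put $R_0=1/(1-\tau)<3$ and $b_0=1-3\tau/2>0$. Fix $\delta>0$ with

$$10\delta<b_0,\qquad(3R+7)\delta<(R-R_0)b_0. \tag{8}$$

We apply Section C.1 to the restriction $u$ of $f$ to each line. Integrals and norms on a line or its half-plane also include the integration over lines. Thus $\int D^2=c_{d,3/2}[f]_{3/2}^2=O(e^{2L})$. A quantity is *negligible* if it is $o(e^{2L})$. We use the variables

$$z=\frac{\log\rho}L,\qquad t=\frac{\log(1/h)}L,\qquad\tilde G=\frac GL\mathbf 1_{\rho\ge1}.$$

Sobolev embedding gives $z\le1+O(1/L)$.

Take $F=\int_0^\rho\zeta(2y)\,dy/y$ in Lemma 5. Since $0\le\dot F\le1$ and $F\le CL\dot F$, Young's inequality gives

$$\int\tilde G^2\le C\int D^2=O(e^{2L}). \tag{9}$$

**Step 1: the local size of $f$.** Define

$$A(x)=\max\Big\{e^Lr^{3/2},\ \sup_y\frac{|f(y)|}{(1+|x-y|/r)^{3/2}}\Big\}.$$

Let $Z=\{x\in\mathcal X:|f(x)|\le A(x)/4\}$, and let $Z^+$ be its $2r$-neighborhood. We claim that

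$$\int_{Z^+}A^2\le r^3e^{2L+o(L)}. \tag{10}$$

Fix $1<s'<3/2$. The theorem of Bourdaud and Meyer (1991) states that $\big\||f|\big\|_{H^{s'}}\le C\|f\|_{H^{s'}}$. Let $\beta(x,\varrho)$ be the uniform distance from $|f|$ to the affine functions on the ball of radius $\varrho$ about $x$.

On the unit ball, the $H^{s'}$ distance to the affine functions is at most a constant times the Gagliardo seminorm of order $s'$ (Dupont and Scott, 1980). Since $s'>d/2$, the same holds for the uniform distance. Rescaling, squaring and integrating over $x$ gives $\|\beta(\cdot,\varrho)\|_{L^2}\le C\varrho^{s'}e^L$. Hence

$$B=\sum_{j\ge0}2^{-3j/2}\beta(\cdot,2^jr)\qquad\text{satisfies}\qquad\|B\|_{L^2}\le Cr^{s'}e^L.$$

For $|y-x|\le\varrho$ we have

$$|f(y)|\le|f(y)|+|f(2x-y)|\le2|f(x)|+4\beta(x,\varrho).$$

Therefore $A\le e^Lr^{3/2}+2|f|+CB$. On $Z$ this gives $A\le C(e^Lr^{3/2}+B)$. The bound extends to $Z^+$, because $A$ and $B$ change by bounded factors over distance $2r$. As $Z^+$ has bounded volume and $s'<3/2$ was arbitrary, (10) follows.

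The functions $p$ and $q$ are convolutions of $u$, at scale $h$, with kernels that decay like $|y|^{-4}$ and $|y|^{-3}$. Consequently

$$\rho(x,h)\le CA(x)\qquad(0\le h\le r). \tag{11}$$

In particular $|v(x,r)|\le CA(x)/r$. For $h\le r$, Plancherel's theorem gives $\|v(\cdot,h)-v(\cdot,r)\|_{L^2}^2\le r[u]_{3/2}^2$. Together with (10), this yields

$$\int_{Z^+}v(x,h)^2dx\le re^{2L+o(L)}\qquad(0\le h\le r). \tag{12}$$

The function $\log A$ is $3/(2r)$-Lipschitz. Let $b(x)$ be the mollification of $L^{-1}\log A$ at scale $r$. Then $e^{Lb}\asymp A$ and $b_0\le b\le1+o(1)$. Choose a smooth $0\le\psi\le1$ that equals one on $Z$ and vanishes outside $Z^+$. The derivatives of $b$ and $\psi$ of order $j\le2$ can be taken to be $O(r^{-j})$. By (11), for large $L$ we have $z\le b+\delta$ whenever $h\le r$.

**Step 2: the multiplier.** For a number $b>0$, define

$$\varphi_b^0(z)=\begin{cases}1&z\le0,\\[2pt] \dfrac{R(b-z)}{Rb-z}&0\le z\le b,\\[6pt] 0&z\ge b,\end{cases}\qquad H_b^0(z)=\frac{R\,(1-\varphi_b^0(z))}{Rb-z}\quad(z<Rb).$$

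Both functions are locally Lipschitz. For this pair $(\varphi,H)$, all real $X,Y$ and almost every $z\in(0,Rb)$, expansion gives

$$RX^2+H_zY^2-2HXY-(\varphi X-\varphi_zY)^2=(R-\varphi^2)\Big(X-\frac Y{Rb-z}\Big)^2.$$

On $(0,b)$, this uses $-\varphi_z=(R-\varphi)/(Rb-z)$. For $z<0$ the left side equals $(R-1)X^2$. Thus

$$(\varphi X-\varphi_zY)^2\le RX^2+H_zY^2-2HXY. \tag{13}$$

From now on, $\varphi(z,b)$ and $H(z,b)$ denote the convolutions in $z$ of $\varphi^0_{b-3\delta}$ and $H^0_{b-3\delta}$ with a smooth probability density on $[\delta,2\delta]$. They are smooth in $(z,b)$, with bounded derivatives for $b_0\le b\le2$ and $z\le b+\delta$. By Jensen's inequality they still satisfy (13) there.

The function $\varphi$ is nonincreasing in $z$. It equals $1$ for $z\le\delta$ and $0$ for $z\ge b-\delta$. The function $H$ vanishes for $z\le\delta$, and

$$0\le H\le\frac R{(R-1)b-3R\delta}\qquad(z\le b+\delta). \tag{14}$$

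We set

$$g=\psi\, f\,\varphi\big(L^{-1}\log|f|,\ b(x)\big).$$

Where the last factor is nonzero, $|f|\le Ce^{-\delta L}A$. Such points of $\mathcal X$ lie in $Z$, where $\psi=1$. Hence $g$ improves on $f$. By (10), $r^{-3}\|g\|_{L^2}^2$ is negligible.

**Step 3: the energy of $g$.** On a line, $g'=\psi\theta u'+E$. Here $\theta=\varphi+\varphi_z/L$ and $E=u\,\partial_x(\psi\varphi)$, with the derivative taken at fixed $z$. The remainder satisfies

$$|E|\le Cr^{-1}e^{-\delta L}A\,\mathbf 1_{Z^+},\qquad|E'|\le C(r^{-1}|u'|+r^{-2}A)\,\mathbf 1_{Z^+}.$$

By (10) and (12), $[E]_{1/2}^2\le\|E\|_{L^2}\|E'\|_{L^2}$ is negligible.

Let $h_1=re^{-\delta L/2}$ and $\chi(h)=1-\zeta(2h/h_1)$. Then $\psi\chi\,\theta(z,b(x))\,v$ extends $\psi\theta u'$. By (6), its gradient is at most

$$\psi\chi\big(\varphi D-\varphi_z\tilde G\big)+\frac CL(D+\tilde G)+\frac Cr|v|\,\mathbf 1_{x\in Z^+,\,h\le h_1}+\psi|\chi'\theta v|.$$

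The last three terms have negligible square integrals. For the first two of them, use (9) and (12). Where the third is nonzero, $h\asymp h_1$ and $|v|\le\rho/h\le Ce^{-\delta L}A/h_1$. Its square integral is therefore at most

$$Ch_1^{-3}e^{-2\delta L}\int_{Z^+}A^2\le e^{(2-\delta/2)L+o(L)}.$$

Put $\kappa(t)=\zeta(4(t-\tau)/\delta)$, so that $\psi^2\chi^2\le\psi\kappa$. By (4) and the minimizing property of the Poisson extension, it remains to prove

$$\int\psi\kappa\,(\varphi D-\varphi_z\tilde G)^2\le R\int D^2+o(e^{2L}). \tag{15}$$

**Step 4: the scales above $r$.** Define

$$w=R_0\big(t-\tau(1-z)\big)+3\delta,\qquad H^*=\frac Rw\,\zeta(z/\delta)\,\zeta(w/\delta).$$

Note that $w_t-w_z=1$. Let $\omega(x)=1-\zeta(|x|/L)$, where $|x|$ is the norm in $\mathbb R^d$, and put

$$\mathcal H=\psi\kappa H+\omega(1-\kappa)H^*\ge0.$$

Apply Lemma 5 with $F=\mathcal H/L$. We have

$$|\mathcal H_x|\le C/L+Cr^{-1}\mathbf 1\{x\in Z^+,\ h\le re^{-\delta L/4}\}.$$

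Since $\int v^2=\frac12[u]_{1/2}^2=O(e^{2L})$, estimate (12) shows that $\int(\mathcal H_xv)^2$ is negligible. The other error terms carry a factor $1/L$. Using (9), we obtain

$$\int\Big[(\mathcal H_z-\mathcal H_t)\tilde G^2-2\mathcal H\tilde GD\Big]\le o(e^{2L}). \tag{16}$$

Next we discard a small set. Let $\mathcal N$ consist of the points with

$$|x|\le2L,\qquad t\le\tau+\delta/2,\qquad\delta\le\min(z,w)\le2\delta.$$

On $\mathcal N$ we have $|t|\le1$. If $z\le2\delta$, then $2z+3t\le3\tau+6\delta\le2-\delta$ by (8). If $w\le2\delta$, then

$$2z+3t\le2-(2-3\tau)(1-z)-\delta\le2-\delta+o(1).$$

In both cases $G^2\le\rho^2/h^4\le e^{(2-\delta/2)L}/h$. Hence $\int_{\mathcal N}\tilde G^2$ is negligible.

We claim that, outside $\mathcal N$,

$$\psi\kappa(\varphi D-\varphi_z\tilde G)^2\le RD^2+(\mathcal H_z-\mathcal H_t)\tilde G^2-2\mathcal H\tilde GD. \tag{17}$$

Consider a point outside $\mathcal N$ in the support of $\omega(1-\kappa)$. Near it, $H^*$ is either $0$ or $R/w$. In the second case $H^*_z-H^*_t=R/w^2$. So in both cases

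$$0\le RD^2+(H^*_z-H^*_t)\tilde G^2-2H^*\tilde GD.$$

Multiply this by $\omega(1-\kappa)$ and add $\psi\kappa$ times (13), with $X=D$ and $Y=\tilde G$. The two weights sum to at most one. This proves (17), provided that the remaining term $\kappa'(\omega H^*-\psi H)$ of $\mathcal H_z-\mathcal H_t$ is nonnegative.

Only points with $\kappa'\psi H\ne0$ need checking. There $\omega=1$, $\tau\le t\le\tau+\delta/2$ and $\delta<z\le b+\delta$. Hence, by (8),

$$3\delta\le w=R_0(t-\tau)+(R_0-1)z+3\delta\le(R_0-1)b+7\delta\le(R-1)b-3R\delta.$$

Being outside $\mathcal N$, such a point has $H^*=R/w$, which is at least $H$ by (14). This proves (17).

On $\mathcal N$, inequality (17) holds up to $C(\tilde G^2+\tilde GD)$, whose integral over $\mathcal N$ is negligible. Integrating (17) and using (16) gives (15). ∎

## D PROOF FOR THE LOWER BOUNDS

**Proposition 6.**

*(a) If $s\le3/2$ and $\Delta<1$, then $cN^{d/(2s)}/\log N$ points cannot resolve the gap $\Delta$, for some $c>0$.*

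*(b) If $s=3/2$, $0<\tau<1$, $\Delta<\Delta_\tau$ and $0<m<1-\nu\tau$, then $N^m$ points cannot resolve the gap $\Delta$.*

*(c) If $s>3/2$ or $k$ is the squared exponential kernel, and $\Delta<1$, then $cN$ points cannot resolve the gap $\Delta$, for some $c>0$.*

We use Poissonization in (a) and (b). Suppose that $M\to\infty$ and that a measure $Q$ has mass $1+o(1)$. With high probability, a Poisson process of intensity $2MQ$ has at least $M$ points. Drawing $M$ of them without replacement gives an i.i.d. sample from the normalization of $Q$. It therefore suffices to compare Poisson processes.

### D.1 Proof of (a)

Fix a small $\delta>0$, and put $\varrho=\lambda^{1/(2s)}$ and $n=\lfloor\delta\varrho^{-d}\rfloor$. Apply Lemma 11 with $\mu$ uniform on $\mathcal X\times\{-1,1\}$. Draw the data from the normalization of $Q_0$ or of $Q_1$. For a small $c$, the laws of the first $cn/\log n$ observations are within total variation $o(1)$.

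Under $Q_0$, call an atom isolated if no other atom has its input within distance $\varrho$. The expected mass of the other atoms is at most $Cn\varrho^d\le C\delta$. Lemma 10, applied once for each sign, gives a function that fits every isolated atom and vanishes at the rest. It has $\lambda\|f\|^2\le C\lambda n\varrho^{d-2s}\le C\delta$. By Markov's inequality, $V_\lambda(P_N)\le C\delta$ with probability at least $0.9$.

Under $Q_1$, with high probability, $N'\ge(1-3\delta)N$ of the observations can be regarded as independent draws from $\mu$. Dropping the others gives

$$NV_\lambda(P_N)\ge N'-\boldsymbol y'^\top\boldsymbol K'_{\rm ff}(\boldsymbol K'_{\rm ff}+\sigma^2\boldsymbol I)^{-1}\boldsymbol y',$$

where primes refer to the retained points. The subtracted term is nonnegative. Its mean over the random signs is the trace of its matrix, which is at most $\log\det(\boldsymbol I+\boldsymbol K'_{\rm ff}/\sigma^2)=o(N)$ by Lemma 7. Thus $V_\lambda(P_N)\ge1-4\delta$ with high probability. Take $\delta$ small. ∎

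### D.2 The two layers

Write $x=(x_1,\bar x)$ with $\bar x\in I=[-\ell,\ell]^{d-1}$. For $d=1$, the set $I$ is a point and $|I|=1$. Define the averaged slope

$$S_tf=\frac1{|I|}\int_I\frac{f(t,\bar x)-f(-t,\bar x)}{2t}\,d\bar x .$$

Norms and inner products of functionals refer to the dual of $\|\cdot\|$.

Suppose that $c(N\log N)^{-1/2}\le h\le CN^{-1/2}$, and let $J=\lceil N/\log^2N\rceil$. Replace the integral in $S_h$ by an average over $J$ independent uniform points $\bar x_j$, and call the result $\tilde S_h$. All our kernels satisfy $k(0)-k(x)\le C|x|^\alpha$ for some $\alpha>0$. Hence

$$\mathbb E\|\tilde S_h-S_h\|^2\le Ch^{\alpha-2}/J\to0.$$

Fix points for which $\|\tilde S_h-S_h\|\to0$. Let $P^h$ be uniform on the $2J$ observations with input $(\pm h,\bar x_j)$ and output $\pm1$, with matching signs.

Suppose the data distribution dominates $(1-o(1))P^h$. By the Chernoff bound, so does $P_N$, with high probability. Jensen's inequality then gives, simultaneously for all $f$,

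$$\mathbb E_{P_N}(y-f(x))^2\ge(1-o(1))\,(1-h\tilde S_hf)^2. \tag{18}$$

### D.3 Proof of (b)

**Covariance of the slopes.** Let $c_0=1/(\pi|I|)$. For $0<t\le t'\le1$ we claim that

$$\langle S_t,S_{t'}\rangle=c_0\log(1/t')+O(1). \tag{19}$$

Let $\phi$ be the uniform density on $I$, and write $\operatorname{sinc}y=(\sin y)/y$. The left side equals

$$(2\pi)^{-d}\int\frac{\xi_1^2\operatorname{sinc}(t\xi_1)\operatorname{sinc}(t'\xi_1)}{(1+|\xi|^2)^{3/2}}\,|\hat\phi(\bar\xi)|^2\,d\xi .$$

Fix $\bar\xi$ and integrate the fraction in $\xi_1$. The range $|\xi_1|>1/t'$ contributes $O(1)$. On the remaining range, replacing both sinc factors by one costs $O(1)$. The result is $2\log(1/t')+O(\log(2+|\bar\xi|))$. Since $|\hat\phi(\bar\xi)|\le C/(1+|\bar\xi|)$, Plancherel's theorem gives (19).

**The two priors.** Set

$$\mu_0=\sqrt{1-\tau},\qquad h^2=\frac\lambda{\mu_0c_0L},\qquad r=\lambda^{\tau/2}.$$

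Fix $0<\delta<\min(\tau/2,1-\tau)$ with $m\le1-\nu\tau-3\delta$. Let $\mu$ be uniform on the inputs $\{-r,r\}\times I$, with output $0$. Under prior $i\in\{0,1\}$, the data distribution is proportional to

$$P^h+N^{\tau+\delta-1}Q_i.$$

For $d=1$, take $Q_0=0$ and $Q_1=\mu$. The total variation between the samples is at most $N^{m+\tau+\delta-1}\to0$.

For $d=2$, take $Q_0,Q_1$ from Lemma 11, with parameter $1/2$ and $n=\lfloor N^{\tau/2-\delta}\rfloor$. The total variation tends to zero because $2N^{m+\tau+\delta-1}\le2N^{\tau/2-2\delta}=o(n/\log n)$.

**The value under prior 1.** With high probability, each face $\{\pm r\}\times I$ receives $n'=\lfloor N^{\tau+\delta}/10\rfloor$ independent uniform pins. Let $\tilde S_r$ be the difference of the two empirical averages, divided by $2r$. Then $\mathbb E\|\tilde S_r-S_r\|^2\le C/(n'r^2)\to0$.

Let $f$ be the minimizer in (2). Its loss on the pins is at most one, so

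$$(h\tilde S_rf)^2\le\frac{h^2N}{2n'r^2}\to0.$$

By (19), $\|\tilde S_h-\tilde S_r\|^2=(1+o(1))\,c_0(1-\tau)L$ with high probability. Put $b=h\tilde S_hf$, which is bounded by (18). Then

$$\lambda\|f\|^2\ge\frac{\lambda\,(b-o(1))^2}{h^2\|\tilde S_h-\tilde S_r\|^2}=\frac{b^2}{\mu_0}-o(1).$$

Combining this with (18) gives

$$V_\lambda(P_N)\ge\min_b\Big[(1-b)^2+\frac{b^2}{\mu_0}\Big]-o(1)=\frac1{1+\mu_0}-o(1).$$

**The value under prior 0.** Now put $b=1/(1+\mu_0)$. Let $g\in H^{3/2}(\mathbb R)$ be the multiple of the representer of the one-dimensional $S_h$ that has $g(\pm h)=\pm b$. It is odd, and $\hat g$ is proportional to $\xi\operatorname{sinc}(h\xi)(1+\xi^2)^{-3/2}$. This formula and the one-dimensional case of (19) give

$$\lambda|I|\,\|g\|^2\to\mu_0b^2,\qquad\lambda\|g\|_{L^2}^2=O(1/L),\qquad g(r)^2\le Cr^2L/\lambda .$$

For $d=1$, take $f=g$.

For $d=2$, fix $\delta'>0$ and a function $\psi\in C_c^\infty(\mathbb R)$ with $\psi=1$ on $I$ and $\int\psi^2\le(1+\delta')|I|$. Put $f_0=g(x_1)\psi(\bar x)$. The inequality

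$$(1+|\xi|^2)^{3/2}\le(1+\delta')(1+\xi_1^2)^{3/2}+C|\xi_2|^3$$

gives $\lambda\|f_0\|^2\le(1+\delta')^2\mu_0b^2+o(1)$.

With high probability, the pins occupy at most $2n$ locations. Let $\chi_\pm$ be the functions of Lemma 10 for the locations on $x_1=\pm r$, with $\varrho=r/2$. Set

$$f=f_0-g(r)(\chi_+-\chi_-).$$

This function vanishes on all pins and agrees with $f_0$ on the layers. Moreover, $\lambda\|f-f_0\|^2\le CLnr\to0$.

In both dimensions, the loss at each observation is at most $(1-b)^2$. Hence, with high probability,

$$V_\lambda(P_N)\le\frac{\mu_0}{1+\mu_0}+C\delta'+o(1).$$

The difference between the two values can thus be made arbitrarily close to $(1-\mu_0)/(1+\mu_0)=\Delta_\tau$. ∎

### D.4 Proof of (c)

Fix $0<\delta<(1-\Delta)/2$. Choose a smooth $F_0$ of finite norm, odd in $x_1$, with $|1-\partial_1F_0(0,\bar x)|^2\le\delta/4$ on $I$. For a Matérn kernel, take $x_1$ times a cutoff. For the squared exponential kernel, take $x_1k(x)$ times a polynomial approximation of $1/k(0,\bar x)$. This is a finite combination of derivatives of $k$, so it has finite norm.

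Let $h=\Lambda\sqrt\lambda$ with $\Lambda^2=2\|F_0\|^2/\delta$. Under $P^h$, the function $F_0/h$ shows that $V_\lambda(P_N)\le\delta$ for large $N$.

The second distribution is $(1-T/N)P^h+(T/N)\mu$, where $\mu$ has uniform inputs on $\mathcal X$ and output $0$. The constant $T$ is chosen below. Suppose that (18) holds and that some $f$ has objective at most $1-\delta$ in (2). Then $F=hf$ has $\|F\|\le\Lambda$, and (18) gives $S_hF\ge\delta/3$ for large $N$.

The average of $F(t,\cdot)$ over $I$, as a function of $t$, is bounded in $H^{s}(\mathbb R)$. For the squared exponential kernel, take $s=2$ here. Since $s>3/2$, its derivative is uniformly Hölder continuous. So there is a constant $r\in(0,\ell)$ with $S_rF\ge\delta/4$. It follows that $|F|\ge r\delta/4$ somewhere in $\mathcal X$.

By equicontinuity, $|F|\ge r\delta/8$ on some cell of a fixed finite partition of $\mathcal X$ into cubes. For large $T$, with probability at least $0.95$, every cell receives at least $cT$ pins, where $c$ does not depend on $T$. The pins then contribute at least

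$$\frac{cT\,(r\delta/8)^2}{N\Lambda^2\lambda}$$

to the objective. Since $N\lambda$ is constant, this exceeds one for large $T$, which is a contradiction.

Hence $V_\lambda(P_N)\ge1-\delta$ with probability at least $0.9$. The laws of the first $M$ observations are within total variation $MT/N$, which is at most $0.2$ for $M\le N/(5T)$. ∎

## E UTILITY PROOFS

**Lemma 7.** *For a continuous stationary kernel, $0\le\log\det(\boldsymbol K/\sigma^2)=o(N)$ uniformly over inputs in $\mathcal X$.*

*Proof.* Partition $\mathcal X$ into $J$ cells within which prior increments have variance at most $\delta$. The log-determinant equals $\sum_n\log(1+v_n/\sigma^2)$, where $v_n$ is the posterior variance of $f(x_n)$ given the earlier observations. If $j\ge1$ earlier inputs share the cell of $x_n$, predicting by the average of their outputs shows that $v_n\le\delta+\sigma^2/j$. The sum is therefore at most $N\delta/\sigma^2+CJ\log N$, and $\delta$ is arbitrary. ∎

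The next lemma follows a standard sampling argument for ridge regression; compare Smale and Zhou (2007).

**Lemma 8.** *Let a fixed dataset be read in uniformly random order, and put $\Gamma=Nr^{2\nu}k(0)/\sigma^2$. Then*

$$\mathbb E\,|W_r(P_M)-W_r(P_N)|\le\frac{1+\sqrt\Gamma}{\sqrt M}+\frac\Gamma M .$$

*Proof.* Use the Hilbert norm $|f|^2=\lambda\|f\|_{(r)}^2$. The representer $\phi_x$ of evaluation at $x$ has $|\phi_x|^2=\Gamma$. Let $f_*$ be the minimizer for $P_N$, with residual $e=y-f_*(x)$. Then

$$\mathbb E_{P_N}e^2\le1,\qquad|e|\le1+\sqrt\Gamma,\qquad f_*=\mathbb E_{P_N}[e\phi_x].$$

Let $\mathcal J$ be the objective for $P_M$, and put $\Xi=\mathbb E_{P_M}[e\phi_x]-f_*$. Expansion gives $\mathcal J(f_*+g)\ge\mathcal J(f_*)-2\langle g,\Xi\rangle+|g|^2$. Hence

$$\mathcal J(f_*)-|\Xi|^2\le W_r(P_M)\le\mathcal J(f_*).$$

By Lemma 9, $\mathbb E|\Xi|^2\le\Gamma/M$. Likewise, $\mathcal J(f_*)$ has mean $W_r(P_N)$ and variance at most $(1+\sqrt\Gamma)^2/M$. ∎

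**Lemma 9.** *The mean of $M$ vectors drawn without replacement from a finite population in a Hilbert space has variance at most $1/M$ times the population's mean squared norm.*

*Proof.* After centering, the population sums to zero. Distinct draws therefore have nonpositive expected inner product. ∎

**Lemma 10.** *Let $s\le2$ and $0<\varrho\le1$. For any $n$ points there is a smooth $\chi$ that equals one at the points, vanishes at distance at least $\varrho$ from all of them, and has $\|\chi\|^2\le Cn\varrho^{d-2s}$.*

*Proof.* Rescale a smooth lattice partition of unity so that its pieces have diameter $\varrho/2$. Sum the $O(n)$ pieces that are nonzero at one of the points. The squared $L^2$ and $H^2$ norms of the sum are $O(n\varrho^d)$ and $O(n\varrho^{d-4})$. Interpolate between them. ∎

**Lemma 11** (after Wu and Yang, 2019). *Let $\mu$ be a non-atomic probability measure on $\mathcal X\times[-1,1]$, and let $0<\delta<1$. As $n\to\infty$, there are random measures $Q_0,Q_1$, of mass $1+o(1)$ with high probability, with the following properties.*

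1. *The measure $Q_0$ is purely atomic. Its atoms form a Poisson process of intensity at most $n\mu$ and carry independent masses. In particular, there are at most $2n$ atoms with high probability.*
2. *$Q_1\ge(1-\delta)\mu$.*
3. *If $T\le\delta n/(40\lceil\log n\rceil)$, the Poisson processes with random intensities $TQ_0$ and $TQ_1$ have laws within total variation $o(1)$.*

*Proof.* Let $K=\lceil\log n\rceil$. Let $t_0,\dots,t_K$ be the extremal points of the Chebyshev polynomial of degree $K$, moved to the interval $[1,1+K^2/\delta]$. Let $w_j$ be the Lagrange weights for evaluation at $0$. They sum to one and alternate in sign. Hence $\sum|w_j|$ is the absolute value of that polynomial at $0$, which is at most $\cosh(2\sqrt\delta)$.

It follows that $S=\sum w_j^+\le\cosh^2\sqrt\delta\le e^\delta$. Let $A_0$ put mass $w_j^+/S$ at each $t_j$. Let $A_1$ put mass $w_j^-/S$ at each $t_j$, and mass $1/S\ge1-\delta$ at $0$. These probability measures have the same moments up to order $K$.

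To construct $Q_i$, start from $A_i(\{0\})\mu$. For each $j$, independently add atoms of mass $t_j/n$ at the points of a Poisson process of intensity $(nA_i(\{t_j\})/t_j)\mu$. The total mass has mean one and variance at most $(1+K^2/\delta)/n$. This gives the mass statement and properties 1 and 2.

In the process with intensity $TQ_i$, all distinct locations are independent draws from $\mu$. The numbers of locations seen exactly $j$ times are independent Poisson variables with means

$$T\int e^{-x}\frac{x^{j-1}}{j!}\,dA_i(t),\qquad x=\frac{Tt}n\le\frac K{20}.$$

The total variation is at most the sum over $j\ge1$ of the absolute differences of these means. Expand $e^{-x}$ and cancel the terms of degree at most $K$. What remains is at most

$$T\sum_{l>K}\frac{(K/10)^l}{l!}\le T\,3^{-K}\le n^{1-\log3}\to0.\qquad∎$$
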